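\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\rF}{\textsc{$r$-FAST}}

\title{Counting conflicts in $r$-Dense Feedback Arc Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An instance of \textsc{$r$-Dense Feedback Arc Set} selects one vertex in every $r$-subset of an $n$-set, and asks that this vertex be ranked last in the subset. A \emph{conflict} is a set of vertices on which these constraints cannot all be satisfied. We ask how many small conflicts there must be if every ranking violates an $\eps$ fraction of the constraints. For $r\geq3$, $s\geq1$ and $n\geq r+s$, we prove that an
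\[
\Omega\bigl(\eps\cdot\min\{\eps,\,s/\sqrt r\}\bigr)
\]
fraction of the $(r+s)$-sets are conflicts, where the hidden constant is absolute. This is optimal in $\eps$, $r$ and $s$ simultaneously, provided that $s\leq r$, that $\eps$ is below an absolute constant and that $n$ is large. We also count conflicts formed by only two constraints. This yields a one-sided tester for consistency with $O(1/\eps^2)$ queries, independently of $n$ and $r$, and a stability theorem for the MinHash rule on sets that differ by one exchange.
\end{abstract}

\section*{Introduction}

Reduction rules for dense ranking problems often rely on small obstructions. For \textsc{Feedback Arc Set in Tournaments} these are the directed triangles. For constraints of larger arity they are the \emph{conflicts}, that is, the sets of vertices that induce an unsatisfiable instance. Packings and sunflowers of conflicts lead to linear vertex-kernels~\cite{PPT11,Per12}.

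We study the problem \textsc{$r$-Dense Feedback Arc Set} (\rF{} for short) of Perez~\cite{Per12}. Every set of $r$ vertices is a constraint with one selected vertex, which should come after the other $r-1$. Perez showed that this problem is not \emph{simply characterized}: a set of vertices that contains exactly one violated constraint need not be a conflict, however large it is. Nevertheless, he obtained a $5$-approximation and a kernel with $6k+r$ vertices, where $k$ is the number of violations allowed. The constants $5$ and $6$ do not depend on $r$. This suggests a quantitative question. \emph{If many constraints must be violated, how many small conflicts are there, and how large must a set be for the answer to be independent of $r$?}

\medskip\noindent\textbf{Related results.}
The closest result concerns $r=2$. Fox and Sudakov~\cite[Lemma 1.3]{FS08} proved that a tournament that is $\eps$-far from transitive has $\Omega(\eps^2n^3)$ directed triangles, and that this is tight. For each fixed $r$, a qualitative statement follows from the testability of hereditary properties of directed hypergraphs~\cite{AT10}. We know of no earlier sharp bound for $r\geq3$, and of none that is uniform in $r$.

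In economics, an instance of \rF{} is a choice function on menus of size $r$. Its distance to consistency is measured by the Houtman--Maks index~\cite{HM85}, and a conflict between two constraints is a violation of the weak axiom of revealed preference~\cite{Arr59}. In sketching, selecting the last vertex of a set is the MinHash rule~\cite{Bro97}. Bavarian et al.~\cite[Theorem 1.7]{BGH16} proved that no rule is less sensitive to the exchange of one element. Finally, agreement tests~\cite{DS14,DFH19} also compare local answers on overlapping sets. There, a set reports a value for each of its elements or small subsets, whereas here it reports a single vertex.

\medskip\noindent\textbf{Our results.}
Let $r\geq3$, and suppose that every ranking violates at least an $\eps$ fraction of the constraints. We prove that an $\Omega(\eps\min\{\eps,s/\sqrt r\})$ fraction of the sets of $r+s$ vertices are conflicts (Theorem~\ref{thm:conflicts}). We give matching instances for $s\leq r$, small $\eps$ and large $n$ (Theorem~\ref{thm:tight}). Thus, for fixed small $\eps$, conflicts on $r+1$ vertices may have density as low as $\Theta(1/\sqrt r)$. A density independent of $r$ is guaranteed on $r+\lceil\sqrt r\rceil$ vertices, but not on $r+o(\sqrt r)$ vertices.

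Next, we consider two random constraints that differ by $d$ exchanges, where $d=1$ or $d\leq\min\{r,n-r\}/10$. They contradict each other with probability $\Omega(\eps^2d/r)$, provided, when $d\geq2$, that $\eps\geq2\binom{r+3d}{r}/\binom nr$ (Theorem~\ref{thm:clashes}). This too is optimal for small $\eps$ and large $n$. For all $n>r\geq3$, it implies a tester with $O(1/\eps^2)$ queries and a stability version of the bound of Bavarian et al.\ for a single selection rule (Corollaries~\ref{cor:test} and~\ref{cor:minhash}).

Both lower bounds are proved by building a ranking from its last vertex backwards. Section~\ref{sec:general} shows how to choose that vertex, and Section~\ref{sec:main} applies this framework.

\section{Preliminaries}

Throughout, $r\geq3$. We consider the following problem.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textsc{$r$-Dense Feedback Arc Set}:\\
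\textbf{Input}: A set $V$ of $n\geq r$ vertices, and a \emph{selected vertex} $f(A)\in A$ for every $r$-subset (\emph{constraint}) $A\subseteq V$.\\
\textbf{Output}: A ranking of $V$ that violates as few constraints as possible, where $A$ is \emph{violated} if $f(A)$ is not its last vertex.
\end{minipage}}
\medskip

We denote by $\eps(f)$ the fraction of constraints violated by an optimal ranking, and call $f$ \emph{consistent} if $\eps(f)=0$. A set $U\subseteq V$ with $|U|\geq r$ is a \emph{conflict} if the instance induced by $U$ is not consistent. If $U$ is not a conflict, then exactly one of its vertices is selected in every constraint of $U$ that contains it, namely the last vertex of any optimal ranking of $U$. We denote it by $\tp(U)$.

Let $\kappa_s$ be the fraction of $(r+s)$-sets that are conflicts, and let $\kappa_s^x$ be this fraction among the $(r+s)$-sets containing the vertex $x$. Both are nondecreasing in $s$. We set $h=\min\{r,n-r\}$.

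We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$. Random objects are uniform unless stated otherwise. We often use, with the words \emph{by symmetry}, that a distribution invariant under a transitive group of permutations is uniform.

\begin{definition}[Clash]
Two constraints $A,B$ are at \emph{distance} $|A\setminus B|$. They \emph{clash} if $f(A)$ and $f(B)$ are distinct and both lie in $A\cap B$. For $X\subseteq U\subseteq V$, we let $\delta_d^X(f,U)$ be the probability of a clash for a random pair at distance $d$ with $X\subseteq A,B\subseteq U$.
\end{definition}

No ranking satisfies two clashing constraints.

\begin{definition}[Leader]
For $X\subseteq U\subseteq V$ with $|U|\geq r$, let
\[
\tau_f^X(U)=\min_{z\in U}\ \Pr[\,z\in A\text{ and }f(A)\neq z\,],
\]
where $A$ is a random constraint with $X\subseteq A\subseteq U$. We fix a vertex attaining the minimum, and call it the \emph{leader} of $U$.
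\end{definition}

We only use $|X|\leq1$. We omit $X$ when it is empty, and write $\delta_d=\delta_d(f,V)$. Both definitions make sense if $f$ is given only on the sets containing $X$.

\begin{lemma}\label{lem:subadd}
If $jd\leq\min\{r-|X|,|U|-r\}$, then $\delta^X_{jd}(f,U)\leq j\,\delta^X_d(f,U)$.
\end{lemma}

\begin{proof}
Take a random pair $A,B$ at distance $jd$. Exchange the vertices of $A\setminus B$ for those of $B\setminus A$ in random order, $d$ at a time. This gives constraints $A=A_0,\dots,A_j=B$ in which every consecutive pair is uniform.

Suppose that $A$ and $B$ clash but that no consecutive pair does. We claim that $f(A_i)\in\{f(A)\}\cup(B\setminus A)$ for all $i$. Indeed, such a vertex is never removed, so $f(A_{i+1})$ is either $f(A_i)$ or a newly inserted vertex. For $i=j$ this contradicts the clash. A union bound completes the proof.
\end{proof}

\section{Leaders and last vertices}\label{sec:general}

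We first show that few clashes force small sets to have accurate leaders. We then use these leaders to find a vertex that can be ranked last at small cost.

\subsection{From clashes to leaders}

\begin{lemma}\label{lem:leader}
Let $|X|\leq1$ and $r-|X|\geq3$, and set $d_0=\max\{1,\lfloor(r-|X|)/10\rfloor\}$. If $1\leq d\leq d_0$ and $r+d\leq|U|\leq3r$, then
\[
\tau^X_f(U)\lesssim\frac{|U|-r}{d}\,\delta^X_d(f,U).
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $|U|=r+d$.} Write $\delta=\delta_d^X(f,U)$. We show that $\tau_f^X(U)\leq45\delta$. Let $W=U\setminus X$, and let $a(S)=f(U\setminus S)$ for every $d$-subset $S$ of $W$. Pairs of constraints at distance $d$ correspond to disjoint sets $S,S'$.

Assume first that $r-|X|<10$. Then $d=1$ and $4\leq|W|\leq10$, so a single clash gives $\delta\geq1/45$. If there is no clash, every pair $i,j\in W$ satisfies $a(i)=a(j)$, $a(i)=j$ or $a(j)=i$. The last two options cover at most $|W|<\binom{|W|}2$ pairs, so $a(i)=a(i')=z$ for some $i\neq i'$. Any $j\neq z$ with $a(j)\neq z$ would need both $a(j)=i$ and $a(j)=i'$. Hence $\tau_f^X(U)=0$.

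Assume now that $r-|X|\geq10$, so that $\gamma=d/(r-|X|)\leq1/10$. We may assume $\delta\leq1/20$. Let $S,S''$ be independent, and let $S'$ be a random $d$-subset of $W$ disjoint from both. Then $(S,S')$ and $(S'',S')$ are uniform disjoint pairs, so every function $F$ satisfies
\begin{equation}\label{eq:expand}
\Pr[F(S)\neq F(S'')]\leq2\Pr[F(S)\neq F(S')].
\end{equation}
Given $S$, the set $S'$ contains any prescribed vertex with probability at most $\gamma$. Hence $\Pr[a(S)\neq a(S')]\leq\delta+2\gamma$. By~\eqref{eq:expand}, some $z$ has $\Pr[a(S)\neq z]\leq2\delta+4\gamma\leq1/2$.

Let $\mathcal B=\{S:z\notin S,\ a(S)\neq z\}$, and let $\beta$ be its density. Then $\tau_f^X(U)\leq\beta\leq1/2$. Applying~\eqref{eq:expand} to the indicator of $\mathcal B$ gives
\[
\Pr[S\in\mathcal B,\ S'\notin\mathcal B]\geq\beta(1-\beta)/2\geq\beta/4.
\]
If this event holds and $S'$ avoids $z$ and $a(S)$, then $a(S')=z$ and we have a clash. Thus $\delta\geq\beta/4-2\gamma\beta\geq\beta/20$.

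\emph{Case 2: arbitrary $U$.} Let $D$ be the largest multiple of $d$ not exceeding $\min\{d_0,|U|-r\}$. Then $|U|-r\lesssim D$. Set $r_0=r$ and $r_{j+1}=\min\{r_j+D,|U|\}$. This sequence reaches $|U|$ in a bounded number of steps.

Let $f_0=f$. For each $r_{j+1}$-set $M$ with $X\subseteq M\subseteq U$, let $f_{j+1}(M)$ be the leader of $M$ for $f_j$. Let $\eta_j$ be the average of $\tau^X_{f_j}(M)$ over these sets. By Case 1,
\[
\eta_j\leq45\,\delta^X_{r_{j+1}-r_j}(f_j,U).
\]
In particular, $\eta_0\leq45(D/d)\,\delta_d^X(f,U)$ by Lemma~\ref{lem:subadd}.

For $j\geq1$, take a random pair $M,M'$ of $r_j$-sets at distance $r_{j+1}-r_j\leq D$, both containing $X$. Their intersection has between $r_{j-1}$ and $r_{j-1}+D$ vertices. Take a random $r_{j-1}$-set $A$ with $X\subseteq A\subseteq M\cap M'$. Since $D\leq(r-|X|)/3$, it misses a given vertex of $M\cap M'$ with probability at most $1/4$. So if $M$ and $M'$ clash, then with probability at least $1/2$ the set $A$ contains both $f_j(M)$ and $f_j(M')$. In that case $f_{j-1}(A)$ differs from one of them. The nested pairs $(A,M)$ and $(A,M')$ are uniform, so the probability of a clash is at most $4\eta_{j-1}$. Hence $\eta_j\leq180\,\eta_{j-1}$.

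Finally, let $z$ be the vertex selected in $U$ by the last function, and take a random chain $X\subseteq M_0\subset M_1\subset\dots\subset U$ with $|M_j|=r_j$. If $z\in M_0$ and $f(M_0)\neq z$, then for some $j$ we have $f_{j+1}(M_{j+1})=z$ and $f_j(M_j)\neq z$. Therefore $\tau_f^X(U)\leq\sum_j\eta_j\lesssim\eta_0$.
\end{proof}

\subsection{Choosing the last vertex}

For distinct vertices $x,y$ and a random constraint $A$, let
\[
\lambda(x)=\Pr[f(A)\neq x\mid x\in A],\qquad p_x(y)=\Pr[f(A)=y\mid x,y\in A].
\]
We call $\lambda(x)$ the \emph{loss} of $x$. With $\rho=(r-1)/(n-1)$, we have $\lambda(x)=\rho\sum_{y\neq x}p_x(y)$. We also set
\[
\theta(x)=\max_{r\leq m\leq\min\{n,2r\}}\E\bigl[\tau_f(U)\ \big|\ |U|=m,\ x\in U\bigr].
\]
The next lemma says that when $\lambda(x)$ and $\theta(x)$ are small, the vertices that beat $x$ beat it reliably and have small loss themselves.

\begin{lemma}\label{lem:key}
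Every vertex $x$ satisfies
\[
\rho\sum_{y\neq x}p_x(y)\max\{\lambda(y),\,1-p_x(y)\}\leq\tfrac12\lambda(x)^2+6\,\theta(x).
\]
\end{lemma}

\begin{proof}
Let $A,B$ be independent random constraints containing $x$. For $y\neq x$ we define two constraints containing $y$. If $y\in B$, let $B^y=B_y=B$. Otherwise, obtain $B^y$ from $B$ by replacing a random vertex other than $x$ by $y$, and obtain $B_y$ by replacing $x$ by $y$. By symmetry, $B^y$ is uniform among the constraints containing $x$ and $y$. The set $B_y$ is the image of $B$ under the transposition of $x$ and $y$, so it is uniform among the constraints containing $y$.

Let $\mathcal E_A$ be the event that $y=f(A)$ differs from $x$ and is selected in both $B^y$ and $B_y$. Define $\mathcal E_B$ by exchanging $A$ and $B$. By independence,
\begin{equation}\label{eq:upper}
\Pr[\mathcal E_A]\leq\rho\sum_{y\neq x}p_x(y)\min\{p_x(y),\,1-\lambda(y)\}.
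\end{equation}

Now condition on $U=A\cup B$, which has fewer than $2r$ vertices, and let $z$ be its leader. Each of the following events has probability at most $(|U|/r)\,\tau_f(U)\leq2\tau_f(U)$.
\begin{itemize}
\item $z\in A$ and $f(A)\neq z$. Indeed, $A$ is uniform among the constraints of $U$ containing $x$.
\item $z\in A\setminus\{x\}$ and $f(B^z)\neq z$. Indeed, given $z\in A\setminus\{x\}$, both $A$ and $B^z$ are uniform among the constraints of $U$ containing $x$ and $z$. So this event is no more likely than the first.
\item $z\neq x$ and $f(B_z)\neq z$. Indeed, $B_z$ is uniform among the constraints of $U$ containing $z$.
\end{itemize}
The same holds with $A$ and $B$ exchanged. Given its size, $U$ is uniform among the sets containing $x$. Hence with probability at least $1-12\,\theta(x)$ none of these six events occurs.

Suppose that none occurs, and that $f(A)\neq x$ or $f(B)\neq x$. Then $z\neq x$. If $z\in A$ then $\mathcal E_A$ holds, and if $z\in B$ then $\mathcal E_B$ holds. Therefore
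\[
2\Pr[\mathcal E_A]\geq2\lambda(x)-\lambda(x)^2-12\,\theta(x).
\]
The result follows from~\eqref{eq:upper} and $\lambda(x)=\rho\sum_yp_x(y)$.
\end{proof}

A vertex of minimum loss is a vertex of maximum in-degree, which is the one ranked last by the algorithm \textsc{Inc-Degree} of~\cite{CFR06,Per12}. The second part of the next lemma needs a finer choice, modelled on Landau's argument for kings in tournaments~\cite{Lan53}.

\begin{lemma}\label{lem:last}
\textup{(i)} A vertex $x$ of minimum loss satisfies $\lambda(x)^2\leq12\,\theta(x)$.

\noindent\textup{(ii)} If $n>r$, some vertex $x$ satisfies $\lambda(x)\lesssim\theta(x)+\sqrt{\kappa_1^x}$.
\end{lemma}

\begin{proof}
For a vertex of minimum loss, the left side of Lemma~\ref{lem:key} is at least $\lambda(x)^2$. This proves (i), and also (ii) when the minimum loss is at least $10^{-4}$. So assume that it is smaller.

Call a vertex \emph{strong} if its loss is at most $1/10$. Let $K_v$ be the set of strong vertices $y\neq v$ with $p_v(y)\geq9/10$. Choose a strong vertex $x$ minimizing $|K_x|$, and write $\mu=\rho|K_x|$, $\lambda=\lambda(x)$ and $\theta=\theta(x)$. Every vertex $v$ satisfies $\lambda(v)\geq\frac9{10}\rho|K_v|$, so $\mu\leq2\cdot10^{-4}$. By Lemma~\ref{lem:key},
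\begin{equation}\label{eq:outside}
\rho\sum_{y\notin K_x\cup\{x\}}p_x(y)\leq5\lambda^2+60\theta.
\end{equation}
Since $5\lambda^2\leq\lambda/2$, this gives $\lambda\leq2\mu+120\theta$. If $\mu\leq6000\,\theta$ we are done.

Otherwise $\lambda\leq3\mu$, and the right side of~\eqref{eq:outside} is at most $45\mu^2+\mu/100\leq\mu/50$. Also $K_x\neq\emptyset$, so $\rho\leq2\cdot10^{-4}$. It remains to prove that $\kappa_1^x\geq\mu^2/5$.

Let $L$ be the set of vertices $w\notin K_x\cup\{x\}$ with $p_x(w)\geq1/5$. By~\eqref{eq:outside}, $|L|\leq|K_x|/10$. Every $y\in K_x$ is strong, so we can fix $K'_y\subseteq K_y$ with $|K'_y|=|K_x|$. Consider the $|K_x|^2$ pairs $(y,w)$ with $y\in K_x$ and $w\in K'_y$. The relation $w\in K_y$ is asymmetric, because $p_y(w)+p_w(y)\leq1$. Hence no pair has $w=x$, and at most half of them have $w\in K_x$. At most a tenth have $w\in L$. So at least $\frac25|K_x|^2$ pairs satisfy $w\notin K_x\cup L\cup\{x\}$.

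Fix such a pair, and let $C$ be a random $(r+1)$-set containing $x,y,w$. Deleting one of these three vertices leaves a random constraint containing the other two, conditioned on an event of probability at least $1-\rho$. Thus, except with probability $(\frac1{10}+\frac1{10}+\frac15)/(1-\rho)$,
\[
f(C\setminus\{w\})=y,\qquad f(C\setminus\{x\})=w,\qquad f(C\setminus\{y\})\neq w.
\]
In that case $C$ is a conflict. Indeed, the first two equalities would force $\tp(C)\in\{y,w\}\cap\{w,x\}=\{w\}$, which the third relation excludes.

Moreover, $C\cap K_x=\{y\}$ and $C\cap K'_y=\{w\}$, except with probability $2|K_x|\frac{r-2}{n-3}\leq2\mu$. So with probability at least $1/2$, the set $C$ is a conflict from which the pair $(y,w)$ can be recovered. A random $(r+1)$-set containing $x$ contains $y$ and $w$ with probability at least $\rho^2$. Summing over the pairs, we get $\kappa_1^x\geq\frac25|K_x|^2\cdot\frac12\rho^2=\mu^2/5$.
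\end{proof}

\subsection{Ordered instances}

Given a ranking $x_1<\dots<x_n$, let $V_i=\{x_1,\dots,x_i\}$, and let $\lambda_i$ be the loss of $x_i$ in the instance induced by $V_i$. Set
\[
P_i=\binom{i-1}{r-1}\Big/\binom nr,\qquad Q_{d,i}=\binom{i-1}{r+d-1}\Big/\binom n{r+d}.
\]
These are the probabilities that $x_i$ is the last vertex of a random $r$-set and of a random $(r+d)$-set. The ranking violates a fraction $\sum_{i\geq r}P_i\lambda_i$ of the constraints, and
\begin{equation}\label{eq:ratio}
\frac{Q_{d,i}}{P_i}=\frac{r+d}{r}\cdot\binom{i-r}{d}\Big/\binom{n-r}{d}.
\end{equation}

\begin{lemma}\label{lem:weights}
Assume that $d=1$ and $i\geq r+1$, or that $2\leq d\leq r/10$ and $i\geq r+3d$. Then $P_i^2/Q_{d,i}\leq2(r/n)(i/n)^{r/3}$. Consequently, for $a\geq0$, the sum of $P_i^2/Q_{d,i}$ over such $i\leq n-a$ is $\lesssim e^{-ra/(3n)}$.
\end{lemma}

\begin{proof}
Write $u=i-r$ and $v=n-i$. By the definition of $P_i$ and by~\eqref{eq:ratio},
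\[
P_i=\frac rn\prod_{j=1}^{r-1}\Bigl(1+\frac v{u+j}\Bigr)^{-1},\qquad
\frac{P_i}{Q_{d,i}}\leq\Bigl(1+\frac v{u-d+1}\Bigr)^d.
\]
Every factor of the product is at most $i/n$. If $d=1$, the first factor cancels the second expression up to a factor $2$, and $r-2\geq r/3$ factors remain.

If $d\geq2$, then $u\geq3d$ gives $u+j\leq3(u-d)$ for $j\leq3d$. Hence $(1+\frac v{u+j})^3\geq1+\frac v{u-d}$ for these $j$. The first $3d$ factors therefore cancel the second expression, and $r-1-3d\geq r/3$ factors remain.

The last statement follows from $i/n\leq e^{-(n-i)/n}$ by summing a geometric series.
\end{proof}

\section{Conflicts and clashes in \rF}\label{sec:main}

\subsection{Conflicts on $r+s$ vertices}

\begin{theorem}\label{thm:conflicts}
Let $r\geq3$, $s\geq1$ and $n\geq r+s$. Every instance of \rF{} satisfies
\[
\eps(f)\lesssim\sqrt{\kappa_s}+\frac{\sqrt h}{s}\,\kappa_s.
\]
In particular, $\kappa_s\gtrsim\eps(f)\min\{\eps(f),\,s/\sqrt r\}$.
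\end{theorem}

We need to bound $\theta(x)$ in terms of conflicts. A union bound as in Lemma~\ref{lem:subadd} would lose a factor $r/s$, and the next lemma replaces it by $\sqrt r/s$. The square root is the one found in vertex-isoperimetric inequalities~\cite{Tal93,CEK12}. These inequalities do not apply directly, since the selected vertex also changes often in a consistent instance. We use instead an interpolation in the style of Ivanisvili, van Handel and Volberg~\cite{IHV20}, with a potential that such changes cannot increase.

Let $R=r+s$. Call an $R$-set \emph{bad} if it is a conflict, and \emph{good} otherwise. Let $g$ be any instance of arity $R$ such that $g(M)=\tp(M)$ for every good set $M$.

\begin{lemma}\label{lem:cube}
For every vertex $x$ and $1\leq d\leq\min\{R-1,n-R\}$, we have
$\delta_d^{\{x\}}(g,V)\lesssim(1+\sqrt d/s)\,\kappa_s^x$.
\end{lemma}

\begin{proof}
We first observe that
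\begin{equation}\label{eq:near}
\text{two good sets at distance at most $s$ do not clash.}
\end{equation}
Indeed, their intersection has at least $r$ vertices. If it contains both tops, then so does one of its constraints, and this constraint selects both.

Fix an $(R-d)$-set $I$ containing $x$, and $d$ disjoint pairs of vertices outside $I$. The sets formed by $I$ and one vertex of each pair make up a $d$-dimensional cube. Let $\beta$ be the fraction of bad sets in the cube, and let $\bar B$ denote the antipode of $B$. Colour the vertices of $I$ red and blue. Call a good set \emph{red} (resp.\ \emph{blue}) if its top is a red (resp.\ blue) vertex of $I$. Let $t=\max\{1,\lfloor s/2\rfloor\}$.

\begin{claim}\label{claim:cube}
For a random set $B$ of the cube, $\Pr[B\text{ is red and }\bar B\text{ is blue}]\leq2\pi\,(3+\sqrt{2d}/t)\,\beta$.
\end{claim}

The claim implies the lemma. To see this, choose $I$, the pairs and the colouring at random. Then $(B,\bar B)$ is a uniform pair at distance $d$ containing $x$, and $\E\beta=\kappa_s^x$. One of $B,\bar B$ is bad with probability at most $2\kappa_s^x$. If both are good and they clash, then the event of the claim holds with probability $1/4$ over the colouring. Finally, $t\geq s/3$.

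We now prove the claim. All sets below belong to the cube.

\emph{The potential.} Given $B$, call a vertex \emph{safe} if it is a red vertex of $I$ or a paired vertex outside $B$, and \emph{unsafe} otherwise. For vertices $y,w$, possibly equal, let $\mathcal N_{yw}$ be the family of good sets that have top $y$ and contain $w$. Writing $c^+=\max\{c,0\}$, set
\[
L_{yw}(A)=\bigl(1-\operatorname{dist}(A,\mathcal N_{yw})/t\bigr)^+,
\]
which is $0$ if the family is empty. For $J\subseteq A$, let
\[
\phi(A,J)=\max_{w\in J\text{ unsafe}}\Bigl(L_{ww}(A)-\max_{y\in J\text{ safe}}L_{yw}(A)\Bigr)^+,\qquad\phi(A)=\phi(A,A),
\]
where an empty maximum is $0$.

Suppose that $A$ is good. If its top $y$ is safe, then $L_{yw}(A)=1$ for all $w\in A$, so $\phi(A)=0$. If its top $w$ is unsafe, then $L_{ww}(A)=1$, and $L_{yw}(A)=0$ for every other $y\in A$ by~\eqref{eq:near}. So $\phi(A)=1$.

Let $A^i$ be the neighbour of $A$ in direction $i$, let $J=A\cap A^i$, and set
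\[
D_i(A)=\phi(A^i,J)-\phi(A,J).
\]
Then $|D_i(A)|\leq2/t$ and $D_i(A^i)=-D_i(A)$. Let $\omega_i(A)$ be $0$ if $A$ is good, $1$ if $A$ is bad and $A^i$ is good, and $1/2$ if both are bad. If $A$ contains the unsafe vertex of the $i$th pair, then
\begin{equation}\label{eq:edge}
\phi(A^i)-\phi(A)\leq\omega_i(A)D_i(A)-\omega_i(A^i)D_i(A^i).
\end{equation}
Indeed, suppose that both sets are good, so that the right side is $0$. If the top of $A$ is safe, then by~\eqref{eq:near} the top of $A^i$ is either the same vertex or the new safe vertex. So the left side is at most $0$. If one of the sets is bad, the right side equals $D_i(A)$, and~\eqref{eq:edge} follows from $\phi(A^i)\leq\phi(A^i,J)$ and $\phi(A)\geq\phi(A,J)$.

\emph{Interpolation.} Let $\xi_1,\dots,\xi_d$ be independent Bernoulli variables of mean $q$, independent of $B$. Obtain $A$ from $B$ by switching the pairs $i$ with $\xi_i=1$. Then $A$ is uniform and independent of $\xi$, and its vertex in the $j$th pair is safe exactly when $\xi_j=1$. Let
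\[
\Psi(q)=\E\bigl[\mathbf 1_{B\text{ red}}\ \phi(A)\bigr].
\]
We have $\Psi(0)=0$, and $\Psi(1)$ is at least the probability in the claim.

The derivative $\Psi'(q)$ is the sum over $i$ of the expected effect of changing $\xi_i$ from $0$ to $1$, with $B$ and the other coordinates fixed. We bound this effect by~\eqref{eq:edge}. The two terms on its right side correspond to $\xi_i=0$ and $\xi_i=1$, and $\frac{1-\xi_i}{1-q}-\frac{\xi_i}q=\frac{q-\xi_i}{q(1-q)}$. Hence, for $0<q<1$,
\begin{equation}\label{eq:deriv}
\Psi'(q)\leq\frac{\E[\mathbf 1_{B\text{ red}}\,Z]}{q(1-q)}\leq\frac{\E|Z|}{q(1-q)},
\qquad Z=\sum_{i=1}^d\omega_i(A)D_i(A)(q-\xi_i).
\end{equation}

\emph{Cancellation.} If $A$ is good, then $Z=0$. Fix a bad set $A$, and regard $D_i=D_i(A)$ as a function of $\xi$. It does not depend on $\xi_i$. It can depend on $\xi_j$ only if the vertex of $A$ in the $j$th pair is the top of a good set at distance less than $t$ from $A$ or from $A^i$.

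In the expansion of $\E[Z^2\mid A]$, a term with $i\neq j$ vanishes unless $D_i$ depends on $\xi_j$ and $D_j$ depends on $\xi_i$. We count the ordered pairs $(i,j)$ for which this happens.
\begin{itemize}
\item If $s=1$, then $t=1$, and the only good set relevant to $D_i$ is $A^i$. So $D_i$ depends on at most one coordinate, and there are at most $d$ such pairs.
\item If $s\geq2$, let $K$ be the set of vertices $w\in A$ that are the top of some good set $N_w$ within distance $t$ of $A$. Since $2t\leq s$, statement~\eqref{eq:near} shows that distinct $w,w'\in K$ satisfy $w\notin N_{w'}$ or $w'\notin N_w$. Each $N_w$ omits at most $t$ vertices of $A$, so $\binom{|K|}2\leq t|K|$. Hence $|K|\leq2t+1$, and there are at most $9t^2$ such pairs.
\end{itemize}
Every remaining term, including the $d$ diagonal ones, is at most $4q(1-q)/t^2$. Therefore $\E[Z^2\mid A]\leq4q(1-q)(2d+9t^2)/t^2$. By~\eqref{eq:deriv} and the Cauchy--Schwarz inequality,
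\[
\Psi'(q)\leq\frac{2(3+\sqrt{2d}/t)\,\beta}{\sqrt{q(1-q)}}.
\]
Integrating over $q\in(0,1)$ proves Claim~\ref{claim:cube}, and hence the lemma.
\end{proof}

\begin{lemma}\label{lem:theta}
If $n\geq r+s$, every vertex $x$ satisfies $\theta(x)\lesssim(1+\sqrt h/s)\,\kappa_s^x$.
\end{lemma}

\begin{proof}
Let $U$ be a random $m$-set containing $x$, where $r\leq m\leq\min\{n,2r\}$. We have $\tau_f(U)=0$ unless $U$ is a conflict. This settles the case $m\leq R$.

Assume that $m>R$, and let $z$ be the vertex attaining $\tau_g^{\{x\}}(U)$. Take a random constraint $A$ of $U$, and then a random $R$-set $M$ with $A\cup\{x\}\subseteq M\subseteq U$. By symmetry, $M$ is uniform among the $R$-subsets of $U$ containing $x$. If $z\in A$ and $f(A)\neq z$, then $M$ is bad or $g(M)\neq z$. Hence
\[
\E\,\tau_f(U)\leq\kappa_s^x+\E\,\tau_g^{\{x\}}(U).
\]
Apply Lemma~\ref{lem:leader} to $g$, which has arity $R\geq4$, with $X=\{x\}$ and $d=\min\{m-R,d_0\}$. Since $m-R\lesssim d$, we obtain $\E\,\tau_g^{\{x\}}(U)\lesssim\delta_d^{\{x\}}(g,V)$. Since $d\leq h$, Lemma~\ref{lem:cube} completes the proof.
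\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conflicts}]
As $\kappa_s$ is nondecreasing in $s$, we may assume that $s\leq\sqrt h$. Otherwise we replace $s$ by $\lfloor\sqrt h\rfloor$.

Set $V_n=V$. For $i=n,\dots,r+1$, choose $x_i$ by applying Lemma~\ref{lem:last}(ii) to the instance induced by $V_i$, and set $V_{i-1}=V_i\setminus\{x_i\}$. Rank the remaining $r$ vertices so as to satisfy their only constraint. Let $\kappa_{j,i}$ be the fraction of conflicts among the $(r+j)$-subsets of $V_i$ containing $x_i$. Then $\sum_iQ_{j,i}\kappa_{j,i}=\kappa_j$. Applying Lemma~\ref{lem:theta} inside $V_i$, with $s$ and with $1$, gives
\begin{equation}\label{eq:two}
\lambda_i\lesssim\frac{\sqrt h}s\,\kappa_{s,i}+\sqrt{\kappa_{1,i}}\quad(i\geq r+s),
\qquad\qquad
\lambda_i\lesssim\sqrt{h\,\kappa_{1,i}}\quad(i\geq r+1).
\end{equation}
By Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality, for every $a\geq0$,
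\begin{equation}\label{eq:tail}
\sum_{r<i\leq n-a}P_i\sqrt{\kappa_{1,i}}\lesssim e^{-ra/(6n)}\sqrt{\kappa_1}.
\end{equation}

We split the positions at $n-a$, where $a=(n-r)/(2s)$. For $i>n-a$, a union bound gives
\[
\binom{i-r}s\Big/\binom{n-r}s\geq1-\frac{s(n-i)}{n-r}\geq\frac12.
\]
So $i\geq r+s$, and $P_i\leq2Q_{s,i}$ by~\eqref{eq:ratio}. The first bound of~\eqref{eq:two}, together with~\eqref{eq:tail} over all positions, yields
\[
\sum_{i>n-a}P_i\lambda_i\lesssim\frac{\sqrt h}s\,\kappa_s+\sqrt{\kappa_1}.
\]
For the other positions we use the second bound of~\eqref{eq:two}. Since $r(n-r)/n\geq h/2$, we have $ra/n\geq h/(4s)\geq\sqrt h/4$. Hence~\eqref{eq:tail} yields
\[
\sum_{r<i\leq n-a}P_i\lambda_i\lesssim\sqrt h\,e^{-\sqrt h/24}\sqrt{\kappa_1}\lesssim\sqrt{\kappa_1}.
\]
As $\kappa_1\leq\kappa_s$, the theorem follows.
\end{proof}

\subsection{Conflicts between two constraints}

A set of $r+s$ vertices may contain a very large number of constraints. We now show that inconsistency can be detected by looking at two constraints at a time.

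\begin{theorem}\label{thm:clashes}
Let $n>r\geq3$. Every instance of \rF{} satisfies $\eps(f)\lesssim\sqrt{h\,\delta_1}$. For $2\leq d\leq h/10$, it also satisfies
\[
\eps(f)\leq C\sqrt{\frac hd\,\delta_d}+\binom{r+3d}r\Big/\binom nr,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We treat both statements together, with $d=1$ for the first. Let $R=r+d$, so that $d\leq R/4$. Let $g$ be the instance of arity $R$ that selects in every $R$-set its leader for $f$.

Consider a set $U$ with $R\leq|U|\leq2R$, and let $z$ be its leader for $f$. Let $M$ be a random $R$-subset of $U$. If $z\in M$ and $g(M)\neq z$, then a random constraint $A\subseteq M$ contains both $z$ and $g(M)$ with probability at least $1/2$. In that case $f(A)$ differs from one of them. Together with Lemma~\ref{lem:leader}, this gives
\begin{equation}\label{eq:taug}
\tau_g(U)\leq2\tau_f(U)+2\,\E\,\tau_f(M)\lesssim\frac hd\,\delta_d(f,U).
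\end{equation}

Let $i_0=r+1$ if $d=1$, and $i_0=r+3d$ otherwise. For $i=n,\dots,i_0$, let $x_i$ be a vertex of minimum loss in the instance induced by $g$ on $V_i$, and denote this loss by $\lambda'_i$. Rank the remaining vertices optimally. The constraints among them cost nothing if $d=1$, and at most $\binom{r+3d}r/\binom nr$ otherwise.

Let $\alpha_i$ be the probability of a clash of $f$ for a random pair at distance $d$ in $V_i$ whose union contains $x_i$. Let $\beta_i=\delta_d(f,V_i)$. Take a random $m$-subset $U$ of $V_i$ containing $x_i$, and then a random pair at distance $d$ in $U$. The union of this pair avoids $x_i$ with probability $(m-R)/m\leq(i-R)/i$, and the pair is then uniform in $V_{i-1}$. Since $\beta_i\geq\frac{i-R}i\beta_{i-1}$ for $i>R$, we get $\E\,\delta_d(f,U)\leq\alpha_i+\beta_i$. By~\eqref{eq:taug} and Lemma~\ref{lem:last}(i) applied to $g$,
\[
\lambda'_i\lesssim\sqrt{(h/d)(\alpha_i+\beta_i)}.
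\]

To return to $f$, take a random $R$-subset $M$ of $V_i$ containing $x_i$, and a random constraint $A\subseteq M$. Then $x_i\in A$ with probability at least $3/4$. If $x_i\in A$ and $f(A)\neq x_i$, then either $g(M)\neq x_i$, or $A$ contains $g(M)$ and does not select it. By Lemma~\ref{lem:leader},
\[
\tfrac34\lambda_i\leq\lambda'_i+\E\,\tau_f(M)\lesssim\lambda_i'+\alpha_i\lesssim\sqrt{h/d}\,\bigl(\sqrt{\alpha_i}+\sqrt{\beta_i}\bigr).
\]

It remains to sum over $i\geq i_0$. We have $\sum_iQ_{d,i}\alpha_i\leq\delta_d$, so $\sum_iP_i\sqrt{\alpha_i}\lesssim\sqrt{\delta_d}$ by Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality. Moreover, $\beta_i\leq\delta_d\binom nR/\binom iR=\delta_dR/(iQ_{d,i})$. Using Lemma~\ref{lem:weights} again,
\[
\sum_iP_i\sqrt{\beta_i}\lesssim\sqrt{\delta_d}\,\sum_{i\leq n}\frac rn\Bigl(\frac in\Bigr)^{(r-3)/6}\lesssim\sqrt{\delta_d}.\qedhere
\]
\end{proof}

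\begin{corollary}\label{cor:test}
For all $n>r\geq3$ and $0<\eps<1$, there is a non-adaptive tester that reads $O(1/\eps^2)$ values of $f$, accepts every consistent instance, and rejects with probability at least $2/3$ if $\eps(f)\geq\eps$. The hidden constant is absolute.
\end{corollary}

\begin{proof}
Let $d=\max\{1,\lfloor h/30\rfloor\}$. Suppose that $d=1$ or $\binom{r+3d}r\leq\frac\eps2\binom nr$. Then $\eps(f)\geq\eps$ implies $\delta_d\gtrsim\eps^2$, so it suffices to look for a clash in $O(1/\eps^2)$ random pairs at distance $d$.

Otherwise let $j=3d\leq h/10$. Since $e(1+u)\leq(1+u/10)^5$ for $u\geq10$,
\[
\frac{\eps^2}4\binom nr^2<\binom{r+j}j^2\leq\Bigl(e\Bigl(1+\frac rj\Bigr)\Bigr)^{2j}\leq\Bigl(1+\frac r{10j}\Bigr)^{10j}\leq\binom{r+10j}{10j}\leq\binom nr.
\]
So there are fewer than $4/\eps^2$ constraints, and we read them all.
\end{proof}

In a consistent instance, a random exchange of one vertex changes the selected vertex with probability exactly $2/(r+1)$. This is the least possible value~\cite{BGH16}. The next result shows that every instance that nearly attains it is nearly consistent.

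\begin{corollary}\label{cor:minhash}
Let $n>r\geq3$, and let $A,B$ be a random pair of constraints at distance $1$. Then
\[
\Pr[f(A)\neq f(B)]-\frac2{r+1}\gtrsim\frac{\eps(f)^2}r.
\]
\end{corollary}

\begin{proof}
Fix an $(r+1)$-set $C$, and let $a(i)=f(C\setminus\{i\})$ for $i\in C$. Let $u$ be the number of clashing pairs in $C$, and let $v$ be the number of $2$-cycles of the map $a$. The pairs $\{i,j\}$ with $a(i)\neq a(j)$ are the $u$ clashing pairs and the $r+1-v$ pairs of the form $\{i,a(i)\}$. Any two $2$-cycles give four clashes, so $u\geq2v(v-1)\geq4(v-1)$. Hence there are at least $r+3u/4$ such pairs. Averaging over $C$ gives $\Pr[f(A)\neq f(B)]\geq\frac2{r+1}+\frac34\delta_1$, and Theorem~\ref{thm:clashes} applies.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm:tight}
There is an absolute constant $\eps_0>0$ with the following property. For all $r\geq3$, all $0<\eps\leq\eps_0$ and all $n$ sufficiently large in terms of $r$ and $\eps$, there are two instances, both with $\eps(f)\geq\eps$, such that:
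\begin{enumerate}
\item[\textup{(i)}] the first has $\kappa_s\lesssim\eps^2$ and $\delta_d\lesssim\eps^2d/r$ for all $1\leq s,d\leq r$;
\item[\textup{(ii)}] the second has $\kappa_s\lesssim\eps s/\sqrt r$ for all $1\leq s\leq r$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each integer $m\geq1$ we build instances with $\eps(f)\gtrsim1/m$. The theorem then follows by taking $m=\lfloor c/\eps\rfloor$ for a small constant $c$. We let $n\to\infty$ and ignore rounding. Fix a ranking $\sigma$, and let $T$ consist of its last $n/r$ vertices. For any given pair of vertices of $T$, a random constraint meets $T$ in exactly this pair with probability
\begin{equation}\label{eq:pair}
(1+o(1))\,\frac{r(r-1)}{n^2}\Bigl(1-\frac1r\Bigr)^{r-2}\gtrsim\frac{r^2}{n^2}.
\end{equation}

(i) We place the tournament of Fox and Sudakov~\cite{FS08} on $T$. Split $T$ into $m$ consecutive groups of equal size, and each group into three equal parts. In a group, each part beats the previous one cyclically. Inside a part, later vertices beat earlier ones.

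If $A$ avoids $T$, it selects its last vertex in $\sigma$. Otherwise let $G$ be the last group that $A$ meets. Then $A$ selects the vertex of $A\cap G$ that beats all the others if there is one, and the last vertex of $A\cap G$ in $\sigma$ if not.

Three vertices taken from the three parts of a group form a directed triangle. So in each group, every ranking puts the winner first in at least a third of the pairs that join different parts. By~\eqref{eq:pair},
\[
\eps(f)\gtrsim m\Bigl(\frac n{mr}\Bigr)^2\frac{r^2}{n^2}=\frac1m.
\]
A conflict must meet all three parts of some group. Hence $\kappa_s\leq m\bigl(\frac{r+s}{3mr}\bigr)^3\lesssim1/m^2$.

If $A$ and $B$ clash, they have the same last group $G$. Their union contains one of the above triangles in $G$, and their symmetric difference meets $G$. For a fixed $G$, the expected number of such triangles in $A\cup B$ is $O(1/m^3)$. Given one of them, the expected size of $(A\cup B)\cap G$ is $O(1)$. Each vertex of $A\cup B$ lies in the symmetric difference with probability $2d/(r+d)$. Summing over the groups gives $\delta_d\lesssim d/(rm^2)$.

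(ii) Let $T_2$ consist of the last $n/(2mr)$ vertices of $\sigma$, and let $T_1=T\setminus T_2$. Obtain $\sigma'$ from $\sigma$ by moving $T_2$ just before $T_1$. Let $H$ consist of half of $V\setminus T$. A constraint $A$ selects its last vertex in $\sigma$ if $|A\cap H|>(r-2)/2$, and its last vertex in $\sigma'$ otherwise.

Let $y\in T_1$ and $w\in T_2$. Given $A\cap T=\{y,w\}$, the variable $|A\cap H|$ is asymptotically binomial with parameters $r-2$ and $1/2$. So each of $y$ and $w$ is selected with probability at least $1/4-o(1)$, and every ranking violates a constant fraction of these constraints. By~\eqref{eq:pair}, $\eps(f)\gtrsim|T_1||T_2|\,r^2/n^2\gtrsim1/m$.

A conflict $U$ on $r+s$ vertices must meet $T_2$, since otherwise $\sigma$ and $\sigma'$ agree on it. It must also satisfy
\[
\frac{r-2}2<|U\cap H|\leq\frac{r-2}2+s,
\]
since otherwise all its constraints use the same ranking. The expected size of $U\cap T_2$ is at most $1/m$. Given that $U$ contains a fixed vertex of $T_2$, the variable $|U\cap H|$ is asymptotically binomial, with $r+s-1$ trials and success probability in $[1/3,1/2]$. It therefore takes each value with probability $O(1/\sqrt r)$. Hence $\kappa_s\lesssim s/(m\sqrt r)$.
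\end{proof}

\section{Conclusion}

We determined, up to an absolute constant, the least possible density of conflicts on $r+s$ vertices in a large instance of \rF{} that is $\eps$-far from consistent, for $r\geq3$, $1\leq s\leq r$ and small $\eps$. The two terms of the bound $\eps\min\{\eps,s/\sqrt r\}$ come from two different obstructions: short cycles among the last vertices, and a ranking that depends on a majority among the other members of the constraint. We made no attempt to optimize the constants, and those given by Lemma~\ref{lem:leader} are very large.

Two questions remain open. Is the threshold for a density independent of the arity also $r+\Theta(\sqrt r)$ for \textsc{$r$-Dense Betweenness}~\cite{Per12}, where each constraint selects its two extreme vertices? And can an adaptive tester for \rF{} use a number of queries that is nearly linear in $1/\eps$ and independent of $r$?

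\end{document}
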